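# Sharp eigenvalue bounds for Wasserstein distance-based spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-distance-based spectral clustering (WSC) groups merchants through the normalized Laplacian of the similarities $\exp(-W/\sigma)$ between their transaction distributions. The error bounds of Zhu, Huang and Zhang for $K$ clusters depend on the $K$-th eigenvalue of this matrix. We determine how large that eigenvalue can be. For distributions on $[0,1]$, large $K$ and $(\log K)^{-2}\le\sigma\le1$, its supremum over all datasets is
$$K^{-3/2}\exp\{\Theta(\sigma^{-2/7}\log^{3/7}K)\}.$$
Two consequences follow for $\sigma=1$. First, with $n$ merchants, the error bound of the subsampled method can be small only if the subsample has size at least $K^{3-o(1)}\log n$. Second, approximating the Laplacian within $\varepsilon$ in spectral norm requires rank $\varepsilon^{-2/3}\exp\{\Theta(\log^{3/7}(1/\varepsilon))\}$ in the worst case, and subsampling attains this rank. For distributions on $[0,1]^2$ and $\sigma=1$, the supremum rises to $K^{-1/2}$ up to a power of $\log K$, and approximation within $\varepsilon$ in Frobenius norm can require rank $\exp\{\Omega(\varepsilon^{-1/6})\}$.

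**Keywords:** Spectral clustering; Wasserstein distance; Eigenvalue decay; Subsampling; Lower bound

## 1. Introduction

A payment platform observes a list of transaction amounts for each of its merchants. Zhu, Huang and Zhang [1] represent each list by its empirical cumulative distribution function (ECDF), compare ECDFs in Wasserstein distance, and apply spectral clustering. They call this method WSC. A second method, SubWSC, decomposes only $n_s$ of the $n$ columns of the Laplacian.

The analysis of both methods rests on the spectrum. The error bound for WSC with $K$ clusters is proportional to $\lambda_K^{-2}$, where $\lambda_K$ is the $K$-th largest eigenvalue of a population Laplacian. Its convergence is discussed in [1] with $\lambda_K$ bounded away from zero. On the other hand, a few columns can represent the Laplacian only if its later eigenvalues are small. Thus one question limits both the guarantee and the computational saving: how large can $\lambda_K$ be?

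Kernels built from one-dimensional Wasserstein distances are known to be positive definite [2, 3], and Meunier et al. [4] prove universality and risk bounds for regression with them. For $\sigma=1$, positive definiteness gives $\lambda_K=O(1/K)$ by taking the trace. We know of no earlier bound with a better exponent that holds for all datasets. The classical theory of integral operators [5] assumes a finite-dimensional domain, whereas the space of distributions is infinite-dimensional.

The same gap appears on the computational side. The Nyström method needs a number of columns governed by the effective dimension of the kernel matrix [6, 7], but that quantity must be bounded separately for each kernel. Rana et al. [8] recover squared Wasserstein distance matrices from a few columns, on the premise that they have approximately low rank. For planar distributions, Naor and Schechtman [9] show that the Wasserstein distance does not embed into $L_1$ with bounded distortion. Their result concerns distortion rather than approximate rank.

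This study gives matching upper bounds and examples. On the line, the extremal eigenvalue is $K^{-3/2}$, as for the Laplace kernel on a *two-dimensional* domain, multiplied by a factor $\exp\{\Theta(\log^{3/7}K)\}$ when $\sigma=1$. We also find the dependence on the bandwidth for $(\log K)^{-2}\le\sigma\le1$. For $\sigma=1$, we deduce the range of $K$ and $n_s$ in which the bounds of [1] can be informative, and the optimal subsample size for approximating the Laplacian. Finally, [1] proposes multivariate transactions as future work. We show that already in two dimensions the eigenvalues can decay as slowly as bounded entries allow, up to logarithmic factors.

Several ingredients are classical. They include piecewise constant approximation [5], the representation of a distance through half-planes [10], and eigenvalue counting for tensor products [11]. The bivariate example uses reservoir points, as in partial transport [12], and the Fourier spectrum of functions of Hamming distance, as in communication complexity [13]. The main new step is to localize the distribution functions to monotone staircases, whose best length produces the exponent $3/7$.

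Section 2 recalls the two methods, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Spectral clustering with Wasserstein similarities

### 2.1 The similarity and Laplacian matrices

For two distributions on $[0,1]$ with distribution functions $F$ and $F'$, the Wasserstein distance of order one is
$$W(F,F')=\int_0^1|F(t)-F'(t)|\,dt.$$
A *dataset* is a list $F_1,\dots,F_n$ of such distributions, with repetitions allowed. Given a bandwidth $\sigma>0$, define
$$S_{n,ij}=\exp\{-W(F_i,F_j)/\sigma\},\qquad D_{n,ii}=\sum_{j=1}^nS_{n,ij},\qquad L_n=D_n^{-1/2}S_nD_n^{-1/2},$$
where $D_n$ is diagonal. Following [1], we call $L_n$ the Laplacian. WSC takes the ECDFs as its dataset and applies K-means to the rows of the matrix of the $K$ leading eigenvectors of $L_n$. The theory in [1] uses $\sigma=1$.

### 2.2 Subsampling and the error bounds

Let $\sigma=1$. In the model of [1], each merchant $i$ follows one of $K$ latent distributions, and its ECDF is formed from $v_i$ independent transactions. Let $n_{\max}\ge n/K$ be the size of the largest cluster. Put $S_n^*=E(S_n)$ and $D_n^*=E(D_n)$.

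A subsample of $n_s$ distinct merchants is encoded by the matrix $\mathcal C$ formed from the corresponding columns of $I_n$. The population matrix of SubWSC is
$$\mathcal L_n^*=(D_n^*)^{-1/2}S_n^*\,\mathcal C\,(\mathcal C^\top D_n^*\mathcal C)^{-1/2}.$$
Let $\omega_K$ be its $K$-th singular value. Theorem 4 of [1] bounds the clustering error rate of SubWSC by a constant multiple of
$$\mathcal B=\frac{Kn_{\max}\log n}{\omega_K^2\,n^2}.$$
When $n_s=n$, $\omega_K$ is the $K$-th eigenvalue of the population Laplacian, and $\mathcal B$ is the bound for WSC in Theorem 2 of [1]. We study the size of $\mathcal B$. Our proofs do not use either theorem.

## 3. Theoretical analysis

### 3.1 Notation

Eigenvalues $\lambda_j(\cdot)$ and singular values $s_j(\cdot)$ are listed in decreasing order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C,K_0,\varepsilon_0$ denote positive absolute constants that may change between occurrences. Define
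$$\Lambda_K(\sigma)=\sup\lambda_K(L_n),$$
where the supremum is over all $n\ge K$ and all datasets on $[0,1]$. ECDFs are dense in Wasserstein distance, so restricting to ECDFs with arbitrarily many transactions gives the same supremum.

### 3.2 Eigenvalues of WSC

The upper bound comes from an inequality that does not depend on $n$ or on the data.

**Proposition 1. (Trace inequality)** *For every dataset on $[0,1]$, every $0<\sigma\le1$ and every $0<\eta\le1/3$,*
$$\operatorname{tr}L_n^{2/3+\eta}\le\exp\{24\,\sigma^{-1/2}\eta^{-3/4}\}.$$

**Theorem 1. (Largest possible eigenvalue)** *Let $K\ge K_0$ and $(\log K)^{-2}\le\sigma\le1$, and put $\tau=\sigma^{-2/7}(\log K)^{3/7}$. Then*
$$K^{-3/2}e^{c\tau}\le\Lambda_K(\sigma)\le K^{-3/2}e^{C\tau}.$$
*The lower bound holds for a dataset of exactly $K$ distributions, whose similarity matrix satisfies $S_K/K\succeq K^{-3/2}e^{c\tau}I_K$.*

Both results are proved in Appendix B. We note two implications. First, for any fixed $\sigma\le1$, no choice of behavior patterns gives $\lambda_K$ larger than $K^{-3/2+o(1)}$. Second, no bound of the form $K^{-3/2}(\log K)^{O(1)}$ holds for all datasets.

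**Remark 1. (Origin of the exponent)** The example places an independent two-parameter family in each of $k$ boxes along the diagonal of the unit square. Shrinking a family into a box costs a factor $1/(\sigma k^2)$. The freedom to share resolution among the boxes gains a factor of order $(k^{-1}\log K)^{3/2}$ per box. These factors balance when $k$ is of order $\tau$.

### 3.3 Limits of SubWSC

We first determine how small the error bounds of [1] can be.

**Theorem 2. (Range of the error bounds)** *Let $\sigma=1$ and $K_0\le K\le n_s\le n$.*

*(a) For all latent distributions on $[0,1]$, all numbers of transactions and all subsamples,*
$$\mathcal B\ge\min\Big\{1,\ K^3\exp(-C\log^{3/7}K)\,\frac{\log n}{n_s}\Big\}.$$

*(b) There are $K$ latent distributions on $[0,1]$ for which*
$$\mathcal B\le K^3\exp(-c\log^{3/7}K)\,\frac{\log n}{n_s}$$
*whenever each cluster has $n/K$ merchants, the subsample contains $n_s/K$ from each cluster, and every $v_i\ge K^3$.*

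The proof is in Appendix C.1. Taking $n_s=n$ shows that the bound for WSC cannot tend to zero with more than $n^{1/3+o(1)}$ clusters, and that the exponent $1/3$ is attained. For SubWSC, a subsample of order $K\log n$ meets every cluster of a balanced population with high probability [1, Theorem 3]. Part (a) shows that the error bound needs the much larger size $K^{3-o(1)}\log n$. These statements concern the guarantee $\mathcal B$; the actual clustering error may be smaller.

We next ask how many merchants are needed to represent the whole Laplacian, with no latent model.

**Theorem 3. (Optimal subsample size)** *Let $\sigma=1$ and $0<\varepsilon\le\varepsilon_0$, and write $r_a(\varepsilon)=\varepsilon^{-2/3}\exp\{a\log^{3/7}(1/\varepsilon)\}$.*

*(a) For every $n\ge1/\varepsilon$, there are $n$ ECDFs on $[0,1]$ such that every matrix $\widetilde L$ with $\|L_n-\widetilde L\|\le\varepsilon$ has rank at least $r_c(\varepsilon)$.*

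*(b) There is a randomized algorithm that, on any dataset on $[0,1]$, does the following with probability at least $0.9$. It evaluates at most $n\,r_C(\varepsilon)$ distances, selects $n_s\le r_C(\varepsilon)$ merchants, and builds from their columns a factored matrix $\widetilde L$ of rank at most $n_s$ with $\|L_n-\widetilde L\|\le\varepsilon$.*

The proof is in Appendix C.2. The sampling algorithm in (b) is that of [7]. With only the trace bound, its guarantee would be $O(\varepsilon^{-1}\log\varepsilon^{-1})$ columns. The perturbation analysis of [1] works at accuracy $\varepsilon=\sqrt{\log n/n}$. At this accuracy the worst-case rank is $n^{1/3}\exp\{\Theta(\log^{3/7}n)\}$, and $n^{4/3+o(1)}$ distance evaluations suffice, including those needed for the degrees.

### 3.4 Bivariate transactions

Suppose each transaction is a point of $[0,1]^2$, such as an amount and a time. Let $W$ be the Wasserstein distance of order one with Euclidean cost, and define $L_n$ as before with $\sigma=1$.

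**Theorem 4. (Slow decay in two dimensions)** *Every dataset on $[0,1]^2$ satisfies $s_K(L_n)\le e^{\sqrt2}K^{-1/2}$ for $K\le n$. For every $K\ge K_0$, there is a dataset of empirical distributions on $[0,1]^2$, each with $\Theta(\log n)$ transactions, such that*
$$\min\{\lambda_K(L_n),\ \lambda_K(-L_n)\}\ge K^{-1/2}(\log K)^{-6}.$$
*For this dataset, $\|L_n-\widetilde L\|_F\ge(\log K)^{-6}$ for every matrix $\widetilde L$ of rank at most $K$.*

The proof is in Appendix D. In both dimensions $\|L_n\|_F$ is of order one. On the line, summing the squares of the bounds in Theorem 1 shows that rank $\varepsilon^{-1-o(1)}$ always gives Frobenius error $\varepsilon$. In the plane, rank $\exp\{\Omega(\varepsilon^{-1/6})\}$ can be necessary. Thus one additional variable can make low-rank approximation exponentially more expensive in this norm.

## 4. Concluding remarks

For univariate transactions, we have determined the extremal eigenvalues of WSC up to the constant in a subpolynomial factor. For $\sigma=1$, this fixes the range of the error bounds in [1] and the optimal rank for approximating the Laplacian. The decay $K^{-3/2+o(1)}$ does not extend to bivariate transactions.

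Three questions remain open. The constants $c$ and $C$ in Theorem 1 are not matched. The best power of the logarithm in Theorem 4 is not determined. Finally, Theorem 3(a) bounds the rank, and we do not know the least number of distance evaluations needed by an arbitrary algorithm.

## Appendix A: Auxiliary results

### A.1 Results used without proof

Facts (F1)–(F3) are standard; see [14].

**(F1)** If $\Delta,\Delta'$ are diagonal with entries in $[a,b]\subset(0,\infty)$, then $a^2s_j(A)\le s_j(\Delta A\Delta')\le b^2s_j(A)$.

**(F2)** For symmetric matrices, $\lambda_{i+j-1}(A+B)\le\lambda_i(A)+\lambda_j(B)$. For arbitrary matrices, $s_{i+j-1}(AB)\le s_i(A)s_j(B)$ and $|s_j(A)-s_j(B)|\le\|A-B\|$.

**(F3)** (Rotfel'd) If $A,B\succeq0$ and $0<p\le1$, then $\operatorname{tr}(A+B)^p\le\operatorname{tr}A^p+\operatorname{tr}B^p$. Consequently, if $A\succeq0$ has diagonal blocks $A_1,A_2,\dots$, then $\operatorname{tr}A^p\le\sum_b\operatorname{tr}A_b^p$. To see this, write $A=XX^\top$ and split $X^\top X$ over the row blocks of $X$.

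**(F4)** (Restricted invertibility; [15, Theorem 2] with $L=I$ and $\epsilon=1/2$) If $u_1,\dots,u_n\in\mathbb R^{4K}$ satisfy $\sum_iu_iu_i^\top=I$, then some $K$ of these vectors have Gram matrix $\succeq(K/n)I_K$.

**(F5)** (Recursive Nyström sampling [7]) Let $A\succeq0$ be $n\times n$, and suppose $d_\varepsilon=\operatorname{tr}\{A(A+\varepsilon I)^{-1}\}\ge1/2$. Put $d'=d_\varepsilon\log(2+d_\varepsilon)$. With probability at least $0.9$, a randomized algorithm reads $O(nd')$ entries and selects $O(d')$ columns such that $\widetilde A=A\mathcal C(\mathcal C^\top A\mathcal C)^+\mathcal C^\top A$ satisfies $\|A-\widetilde A\|\le\varepsilon$.

### A.2 Subgraphs and staircases

Associate with a distribution function $F$ the indicator $f(t,u)=I\{u\le F(t)\}$ in $L^2([0,1]^2)$. Then $W(F_i,F_j)=\|f_i-f_j\|^2$, so
$$S_{n,ij}=e^{-\|f_i\|^2/\sigma}\,e^{2\langle f_i,f_j\rangle/\sigma}\,e^{-\|f_j\|^2/\sigma}.\tag{A.1}$$
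Expanding the middle factor and using the Schur product theorem gives $S_n\succeq0$. Since $D_{n,ii}\le n$, (F1) yields
$$\lambda_j(S_n/n)\le\lambda_j(L_n).\tag{A.2}$$

Divide the unit square into $q\times q$ equal cells, and let $P_q$ average a function over each cell. A *staircase* is a path of $2q-1$ cells from the lower left corner to the upper right corner, moving only right or up. There are $\binom{2q-2}{q-1}\le4^q$ staircases.

**Lemma A.1.** *For every $F$ and $q$, there is a staircase such that, almost everywhere, $f=1$ below it and $f=0$ above it. In particular, $\|f-P_qf\|^2\le1/(2q)$.*

*Proof.* Put $b_0=0$, $b_q=q-1$, and $b_a=\min\{\lfloor qF(a/q)\rfloor,q-1\}$ for $0<a<q$. In column $a$, the values of $F$ lie in $[b_{a-1}/q,(b_a+1)/q]$. Number the rows from $0$ and take the cells in rows $b_{a-1},\dots,b_a$ of that column. These cells form the staircase. Each contributes at most $1/(4q^2)$ to $\|f-P_qf\|^2$, and the other cells contribute zero. ∎

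### A.3 Entrywise exponentials

**Lemma A.2.** *Let $G_0,G_1,\dots$ be positive semidefinite $n\times n$ matrices. Suppose $G_l$ has rank at most $N_l$ and diagonal entries at most $a_l$, where $0<a_l\le N_l/4$ and $\sum_la_l<\infty$. Put $M_{ij}=\exp(\sum_lG_{l,ij})$. Then, for $1/2\le p\le1$,*
$$\operatorname{tr}(M/n)^p\le\exp\Big(2\sum_lN_l^{1-p}a_l^p\Big).$$

*Proof.* By continuity, it suffices to treat finitely many $G_l$. Writing $\circ$ for the entrywise product,
$$M=\sum_{r_0,r_1,\dots\ge0}\frac{G_0^{\circ r_0}}{r_0!}\circ\frac{G_1^{\circ r_1}}{r_1!}\circ\cdots.$$
The matrix $G_l^{\circ r}$ is a Gram matrix of symmetric tensors of order $r$ over $\mathbb R^{N_l}$. Hence each summand is positive semidefinite, has rank at most $\prod_l\binom{N_l+r_l-1}{r_l}$, and has trace at most $n\prod_la_l^{r_l}/r_l!$.

For $A\succeq0$, concavity gives $\operatorname{tr}A^p\le(\operatorname{rank}A)^{1-p}(\operatorname{tr}A)^p$. Together with (F3), this yields
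$$\operatorname{tr}(M/n)^p\le\prod_l\ \sum_{r\ge0}\binom{N_l+r-1}{r}^{1-p}\Big(\frac{a_l^r}{r!}\Big)^p.$$
Fix $l$, and put $x=(a_l/N_l)^p\le1/2$ and $y=N_lx$. Then $a_l^p=x^{1-p}y^p$. By Hölder's inequality, the $l$-th factor is at most
$$\Big\{\sum_r\binom{N_l+r-1}{r}x^r\Big\}^{1-p}\Big\{\sum_r\frac{y^r}{r!}\Big\}^p=(1-x)^{-N_l(1-p)}e^{py}\le e^{2y}.$$
Since $y=N_l^{1-p}a_l^p$, the lemma follows. ∎

## Appendix B: Proofs for WSC

### B.1 Proof of Proposition 1

We first group merchants by their staircase, and then decompose each group by scale. Put $p=2/3+\eta$ and $k=\lceil3\sigma^{-1/2}\eta^{-3/4}\rceil$. Then
$$k\le4\sigma^{-1/2}\eta^{-3/4},\qquad\frac2{\sigma k^2}\le\frac{\eta^{3/2}}4.\tag{B.1}$$

**Step 1.** Assign to each merchant a staircase from Lemma A.1 with $q=k$. This gives at most $4^k$ groups. Consider one group, with $n'$ merchants and staircase $U$, and let $L'$ be the corresponding diagonal block of $L_n$.

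Put $g_i=f_iI_U$. Within the group, the functions $f_i$ agree outside $U$, and $U$ has area at most $2/k$. Therefore
$$W(F_i,F_j)=\|g_i-g_j\|^2\le2/k,\qquad D_{n,ii}\ge n'e^{-2/(k\sigma)}\ge n'e^{-k/4}.$$
As in (A.1), we can write $L'=\Delta(M/n')\Delta$, where $M_{ij}=\exp(2\langle g_i,g_j\rangle/\sigma)$ and $\Delta$ is a positive diagonal matrix with $\Delta_{ii}^2\le e^{k/4}$. By (F1),
$$\operatorname{tr}(L')^p\le e^{k/4}\operatorname{tr}(M/n')^p.\tag{B.2}$$

**Step 2.** Let $g_{i,0}=P_kg_i$ and $g_{i,l}=(P_{k2^l}-P_{k2^{l-1}})g_i$ for $l\ge1$. Different levels lie in orthogonal subspaces, and $g_i=\sum_lg_{i,l}$. Thus $M_{ij}=\exp(\sum_lG_{l,ij})$, where $G_{l,ij}=2\langle g_{i,l},g_{j,l}\rangle/\sigma$.

The functions at level $l$ are supported on $U$ and are constant on each of at most $2k4^l$ cells of $U$. They also satisfy $\|g_{i,l}\|^2\le2/(k2^l)$. For $l=0$ this follows from the area of $U$. For $l\ge1$ it follows from $\|g_{i,l}\|\le\|f_i-P_{k2^{l-1}}f_i\|$ and Lemma A.1.

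We may therefore take $N_l=2k4^l$ and $a_l=4/(\sigma k2^l)$ in Lemma A.2. By (B.1), $a_l/N_l\le\eta^{3/2}8^{-l}/4$. Since $p\ge2/3$,
$$\sum_lN_l(a_l/N_l)^p\le2k\eta\sum_l4^l8^{-lp}=\frac{2k\eta}{1-8^{-\eta}}\le2k.$$
The last step uses $1-8^{-\eta}\ge\eta$ on $(0,1/3]$. Hence $\operatorname{tr}(M/n')^p\le e^{4k}$.

Summing (B.2) over the groups with (F3) gives $\operatorname{tr}L_n^p\le4^ke^{k/4}e^{4k}\le e^{6k}$. The first inequality in (B.1) completes the proof. ∎

### B.2 A two-parameter family

Let $m=2^R$ for an integer $R\ge1$, and let $\mathcal T=\{0,1/m,\dots,(m-1)/m\}^2$. For $\theta\in\mathcal T$, define a distribution function on $[0,1]$ by
$$H_\theta(t)=(\theta_1+\theta_2t)/2\quad(0\le t<1),\qquad H_\theta(1)=1.$$
This is a mixture of the uniform distribution and point masses at $0$ and $1$. Let $A_\beta$ be the matrix with entries $m^{-2}\exp\{-\beta W(H_\theta,H_{\theta'})\}$.

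**Lemma B.1.** *Let $a_*=1/(2e^2\pi^6)$. For $0<\beta\le1$ and $1\le l\le R$,*
$$\lambda_{4^l-1}(A_\beta)\ge a_*\beta\,8^{-l}.$$

*Proof.* Let $\Gamma$ be the Gram matrix of the subgraph indicators of the $H_\theta$. Keep only the linear term in the expansion of (A.1). The other terms are positive semidefinite, so (F1) gives
$$\lambda_j(A_\beta)\ge2\beta e^{-2}m^{-2}\lambda_j(\Gamma).\tag{B.3}$$

**Step 1.** Let $x\in\mathbb C^{\mathcal T}$ have sum zero, and put $\hat x(\xi)=\sum_\theta x_\theta e^{\mathrm i\xi\cdot\theta}$. For each $t$, the function $u\mapsto\sum_\theta x_\theta I\{u\le\theta_1+\theta_2t\}$ is supported in $[0,2]$. Its Fourier transform has modulus $|\hat x(w,wt)|/|w|$. Plancherel's identity and the substitution $\xi=(w,wt)$ give
$$x^*\Gamma x=\frac1{4\pi}\int_0^1\!\!\int_{\mathbb R}\frac{|\hat x(w,wt)|^2}{w^2}\,dw\,dt\ \ge\ \frac1{4\pi}\int_{0<\xi_2<\xi_1}\frac{|\hat x(\xi)|^2}{\xi_1^3}\,d\xi.\tag{B.4}$$

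**Step 2.** Put $q=2^l$ and $\xi^0=(3\pi q,\pi q)$. The square $Q=\xi^0+(-\pi q,\pi q)^2$ lies in the cone in (B.4), and $\xi_1\le4\pi q$ on $Q$. Consider vectors of the form
$$x_\theta=e^{-\mathrm i\xi^0\cdot\theta}\,y_{(\lfloor q\theta_1\rfloor,\lfloor q\theta_2\rfloor)},\qquad y\in\mathbb C^{\{0,\dots,q-1\}^2}.$$
Those with sum zero form a subspace of dimension at least $q^2-1$. They satisfy $\|x\|^2=(m/q)^2\|y\|^2$ and
$$\hat x(\xi^0+\zeta)=\phi(\zeta_1)\phi(\zeta_2)\sum_by_be^{\mathrm i\zeta\cdot b/q},\qquad\phi(z)=\sum_{j=0}^{m/q-1}e^{\mathrm izj/m}.$$
For $|z|\le\pi q$,
$$|\phi(z)|=\Big|\frac{\sin\{z/(2q)\}}{\sin\{z/(2m)\}}\Big|\ge\frac{2m}{\pi q}.$$
Parseval's identity on $Q$ therefore yields
$$\int_Q|\hat x|^2\ge\Big(\frac{2m}{\pi q}\Big)^4(2\pi q)^2\|y\|^2=\frac{64m^2}{\pi^2}\|x\|^2.$$
By (B.4), $x^*\Gamma x\ge m^2\|x\|^2/(4\pi^6q^3)$ on this subspace. The min–max principle and (B.3) prove the lemma. ∎

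### B.3 Proof of Theorem 1

Write $\ell=\log K$. The assumptions on $\sigma$ give
$$\ell^{3/7}\le\tau\le\ell,\qquad\tau^{7/2}=\ell^{3/2}/\sigma.$$
Step 1 proves the upper bound, and Steps 2–4 construct the example.

**Step 1.** Apply Proposition 1 with $\eta=\tau/(3\ell)$ and $p=2/3+\eta$. Then $\sigma^{-1/2}\eta^{-3/4}=3^{3/4}\tau$, so
$$K\lambda_K(L_n)^p\le\operatorname{tr}L_n^p\le e^{55\tau}.$$
Since $3/2-9\eta/4\le1/p\le3/2$, it follows that $\lambda_K(L_n)\le K^{-3/2}e^{84\tau}$.

**Step 2.** Define $c_1$ by $a_*(4c_1)^{-3/2}=e$, so that $c_1<1/4$. Put $k=\lfloor c_1\tau\rfloor$, which is at least $2$ when $K_0$ is large. The integer $R\ge k$ will be chosen in Step 3.

For $\boldsymbol\theta=(\theta^1,\dots,\theta^k)\in\mathcal T^k$, let $F_{\boldsymbol\theta}$ be the distribution of
$$\frac{b-1}k+\frac k{\tau^2}X,$$
where $b$ is uniform on $\{1,\dots,k\}$ and, given $b$, $X$ has distribution $H_{\theta^b}$. The $k$ pieces each have mass $1/k$ and occupy disjoint subintervals of $[0,1]$ of length $k/\tau^2$. Hence
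$$W(F_{\boldsymbol\theta},F_{\boldsymbol\theta'})=\tau^{-2}\sum_{b=1}^kW(H_{\theta^b},H_{\theta'^b}).$$
The dataset of all $n=m^{2k}$ such distributions therefore satisfies
$$S_n/n=A_\beta^{\otimes k},\qquad\beta=\frac1{\sigma\tau^2}=\Big(\frac\tau\ell\Big)^{3/2}\le1.$$

**Step 3.** By Lemma B.1, the $3\cdot4^{l-1}$ eigenvalues of $A_\beta$ with indices in $[4^{l-1},4^l)$ are at least $a_*\beta8^{-l}$. Choose levels $l_1,\dots,l_k\ge1$ with sum $R$, and one index from each level. The number of choices is
$$J_R=\binom{R-1}{k-1}\Big(\frac34\Big)^k4^R.$$
Thus $S_n/n$ has at least $J_R$ eigenvalues of size at least $(a_*\beta)^k8^{-R}$.

Let $R\ge k$ be the smallest integer with $J_R\ge4K$. Since $J_k=3^k<K$, we have $R>k$. The ratio $J_R/J_{R-1}=4(R-1)/(R-k)$ is at most $4k$, so $J_R\le16kK$. Moreover, $K\le J_R\le8^R$ gives $R\ge\ell/3$. Hence
$$\binom{R-1}{k-1}\ge\Big(\frac Rk\Big)^{k-1}\ge\frac{3k}\ell\Big(\frac\ell{3k}\Big)^k,$$
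and so
$$4^{-R}=\frac1{J_R}\binom{R-1}{k-1}\Big(\frac34\Big)^k\ge\frac1{6\ell K}\Big(\frac\ell{4k}\Big)^k.$$
Substituting the value of $\beta$ gives
$$\lambda_{4K}(S_n/n)\ge(6\ell K)^{-3/2}\Big\{a_*\Big(\frac\tau{4k}\Big)^{3/2}\Big\}^k\ge(6\ell K)^{-3/2}e^k.$$
Because $k\ge c_1\tau-1$ and $\tau\ge\ell^{3/7}$, the right side is at least $\lambda:=K^{-3/2}e^{c_1\tau/2}$ for $K\ge K_0$.

**Step 4.** Let $V\in\mathbb R^{n\times4K}$ contain the leading orthonormal eigenvectors of $S_n$. Then $S_n\succeq n\lambda VV^\top$. Apply (F4) to the rows of $V$. It selects $K$ distributions whose similarity matrix satisfies
$$S_K\succeq n\lambda\,(K/n)I_K=K\lambda I_K.$$
By (A.2), their Laplacian has $\lambda_K(L_K)\ge\lambda$. ∎

## Appendix C: Proofs for SubWSC

Throughout this appendix $\sigma=1$, so all degrees lie in $[n/e,n]$. We write $\Lambda_j=\Lambda_j(1)$.

### C.1 Proof of Theorem 2

By (F1),
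$$s_K(S_n^*\mathcal C)/n\le\omega_K\le e\,s_K(S_n^*\mathcal C)/n.\tag{C.1}$$

**Step 1.** We transfer Theorem 1 to the expected matrix. Let $\bar S_{ij}=E\exp\{-W(\hat F_i,\hat F_j')\}$, where $(\hat F_j')$ is an independent copy of the list of ECDFs $(\hat F_j)$. Then $S_n^*-\bar S$ is diagonal and has norm at most one.

Take $T$ independent copies of every ECDF. By (A.2), their $nT\times nT$ similarity matrix has $j$-th eigenvalue at most $nT\Lambda_j$. Average each of its $T\times T$ blocks. The resulting $n\times n$ matrix is $1/T$ times an orthogonal compression, so it is positive semidefinite and has $j$-th eigenvalue at most $n\Lambda_j$. It converges in probability to $\bar S$ as $T\to\infty$.

Hence $\bar S\succeq0$ and $\lambda_j(\bar S)\le n\Lambda_j$. The same argument on the subsample gives $\lambda_j(\mathcal C^\top\bar S\mathcal C)\le n_s\Lambda_j$.

**Step 2.** Write $\bar S=XX^\top$ and take $j=\lceil K/2\rceil$. By (F2),
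$$s_K(S_n^*\mathcal C)\le s_j(X)\,s_j(X^\top\mathcal C)+1\le\sqrt{nn_s}\,\Lambda_j+1.$$
Using (C.1) and $Kn_{\max}\ge n$, we obtain
$$\mathcal B\ge\frac{\log n}{2e^2(n_s\Lambda_j^2+1/n)}\ge\frac1{4e^2}\min\Big\{\frac{\log n}{n_s\Lambda_j^2},\ n\log n\Big\}.$$
Theorem 1 and $n\ge K_0$ now give (a).

**Step 3.** Take as latent distributions the $K$ distributions of Theorem 1, and put $\lambda=K^{-3/2}\exp(c\log^{3/7}K)$. Let $Z$ be the $n\times K$ membership matrix. The balance conditions give $Z^\top Z=(n/K)I_K$ and $Z^\top\mathcal C\mathcal C^\top Z=(n_s/K)I_K$. Therefore
$$s_K(ZS_KZ^\top\mathcal C)\ge\sqrt{nn_s}\,\lambda.$$

Since $\hat F_i(t)$ has variance at most $1/(4v_i)$, the expected distance from $\hat F_i$ to its latent distribution is at most $1/(2\sqrt{v_i})$. Thus every entry of $S_n^*-ZS_KZ^\top$ is at most $K^{-3/2}$ in absolute value. By (F2) and (C.1), for $K\ge K_0$,
$$\omega_K\ge\sqrt{n_s/n}\,(\lambda-K^{-3/2})\ge\tfrac12\sqrt{n_s/n}\,\lambda.$$
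Hence $\mathcal B\le4\log n/(n_s\lambda^2)$, which proves (b). ∎

### C.2 Proof of Theorem 3

**Step 1.** Let $K=\lceil r_{c'}(\varepsilon)\rceil$ for a sufficiently small absolute constant $c'>0$. For $\varepsilon\le\varepsilon_0$, the lower bound $\lambda=K^{-3/2}\exp(c\log^{3/7}K)$ of Theorem 1 exceeds $2\varepsilon$. Since $S_K\succeq K\lambda I_K$ has unit diagonal, $K\le1/\lambda<n$.

Assign each of the $K$ distributions to at least $\lfloor n/K\rfloor\ge n/(2K)$ merchants. By (A.2), $\lambda_K(L_n)\ge\lambda/2>\varepsilon$. This strict inequality persists when the distributions are replaced by sufficiently close ECDFs. Every matrix of rank less than $K$ is then at distance greater than $\varepsilon$ from $L_n$. This proves (a).

**Step 2.** Let $A=S_n/n$. Since $\lambda_1(A)\ge1/e$, we have $d_\varepsilon\ge1/2$. For $p=2/3+\eta$, the inequality $x/(x+\varepsilon)\le(x/\varepsilon)^p$, (A.2) and Proposition 1 give
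$$d_\varepsilon\le\varepsilon^{-2/3}\exp\{\eta\log(1/\varepsilon)+24\eta^{-3/4}\}.$$
The choice $\eta=\frac13\{\log(1/\varepsilon)\}^{-4/7}$ yields $d_\varepsilon\le r_C(\varepsilon)$. After increasing $C$, (F5) provides $\widetilde A$ with $\|A-\widetilde A\|\le\varepsilon$, using the stated numbers of columns and distances.

**Step 3.** It remains to approximate the degrees. Put $a=A\mathbf1\in[1/e,1]^n$, and obtain $\tilde a$ by clipping the coordinates of $\widetilde A\mathbf1$ to $[1/e,1]$. Then $\|a-\tilde a\|\le\varepsilon\sqrt n$.

Let $\Delta=\operatorname{diag}(a_i^{-1/2})$ and $\widetilde\Delta=\operatorname{diag}(\tilde a_i^{-1/2})$, so that $L_n=\Delta A\Delta$. Each row of $A$ has norm at most $n^{-1/2}$, and hence
$$\|(\Delta-\widetilde\Delta)A\|_F\le Cn^{-1/2}\|a-\tilde a\|\le C\varepsilon.$$
Both diagonal matrices have norm at most $\sqrt e$. Therefore $\widetilde L=\widetilde\Delta\widetilde A\widetilde\Delta$ satisfies $\|L_n-\widetilde L\|\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves (b). ∎

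## Appendix D: Proof of Theorem 4

All distances are at most $\sqrt2$, so the entries of $L_n$ lie in $[0,e^{\sqrt2}/n]$. Thus $s_K(L_n)\le\|L_n\|_F/\sqrt K\le e^{\sqrt2}K^{-1/2}$.

For the lower bound, we construct a dataset on which the Wasserstein distance is close to a hinge function of Hamming distance.

**Step 1.** Let $m\equiv2\pmod4$ be large, and put $h=m^{-4}$ and $v=3m/2$. Define the points $P=(0,0)$ and $Q=(1,0)$, and the *sites*
$$z_{j,b}=\big(1/2,\ (2j-b)h\big),\qquad1\le j\le m,\quad b\in\{0,1\}.$$
Distinct sites are at least $h$ apart, and $|z_{j,0}-z_{j,1}|=h$. The distance from any site to $P$ or $Q$ lies in $[1/2,\ 1/2+4m^2h^2]$.

For $x\in\{0,1\}^m$, let
$$\mu_x=\frac1v\Big(\frac m2\delta_P+\sum_{j=1}^m\delta_{z_{j,x_j}}\Big),\qquad\nu_x=\frac1v\Big(\frac m2\delta_Q+\sum_{j=1}^m\delta_{z_{j,x_j}}\Big).$$
These $n=2^{m+1}$ empirical distributions form the dataset. Each has $v=\Theta(\log n)$ transactions.

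Let $d$ be the Hamming distance between $x$ and $y$. The distance $W$ depends only on the difference of two measures, so common atoms may be cancelled. An optimal plan for the remaining atoms may be taken to be a matching. This immediately gives
$$W(\mu_x,\mu_y)=W(\nu_x,\nu_y)=hd/v.\tag{D.1}$$

Now consider $\mu_x$ and $\nu_y$. If $j$ copies of $P$ are matched to sites, then $j$ sites are matched to copies of $Q$, and $d-j$ sites are matched to other sites. Here $j\le\min(d,m/2)$, and the total length is at least $m/2+h(d-j)$.

Conversely, take $j=\min(d,m/2)$, use $P$ and $Q$ for $j$ of the mismatched pairs, and match the other sites within their pairs. The total length is at most $m/2+h(d-m/2)_++4m^3h^2$. Hence, uniformly in $x$ and $y$,
$$W(\mu_x,\nu_y)=\frac13+\frac hv\Big(d-\frac m2\Big)_++O(m^2h^2).\tag{D.2}$$

**Step 2.** By (D.1) and (D.2), $S_n$ differs entrywise by $O(m^2h^2)$ from
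$$S^0=\begin{pmatrix}A&B\\B&A\end{pmatrix},\qquad A_{xy}=1-\frac{hd}v,\qquad B_{xy}=e^{-1/3}\Big\{1-\frac hv\Big(d-\frac m2\Big)_+\Big\}.$$
All rows of $S^0$ have the same sum $n\kappa$, with $1/2\le\kappa\le1$. The degrees are therefore $n\{\kappa+O(m^2h^2)\}$. Putting $L^0=S^0/(n\kappa)$, we obtain
$$\|L_n-L^0\|_F=O(m^2h^2)=O(m^{-6}).\tag{D.3}$$

**Step 3.** Let $r=m/2-1$, which is even. For $U\subset\{1,\dots,m\}$ with $|U|=r+2$, put $\chi_U(x)=(-1)^{\sum_{j\in U}x_j}$. Each row of $A$ is affine in $y$, so $A\chi_U=0$. The matrix $B$ is a convolution on $\{0,1\}^m$, so
$$B\chi_U=-e^{-1/3}\,\frac hv\,\gamma\,\chi_U,\qquad\gamma=\sum_{x\in\{0,1\}^m}(|x|-m/2)_+\,\chi_U(x),$$
where $|x|$ is the number of ones in $x$.

To compute $\gamma$, first sum over two coordinates in $U$. This takes a second difference of the hinge function. The result is one if exactly $r$ of the remaining $2r$ coordinates equal one, and zero otherwise. Exactly $r$ of the remaining coordinates belong to $U$. Thus $\gamma$ is the coefficient of $w^r$ in $(1-w)^r(1+w)^r$, and $|\gamma|=\binom r{r/2}$.

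The orthogonal vectors $(\chi_U,\pm\chi_U)$ show that $L^0$ has eigenvalues $\rho$ and $-\rho$, each with multiplicity at least $N$, where
$$N=\binom m{m/2+1}=\Theta(2^mm^{-1/2}),\qquad\rho=\frac{e^{-1/3}h}{vn\kappa}\binom r{r/2}=\Theta(h\,2^{-m/2}m^{-3/2}).$$
In particular, $\rho\sqrt N=\Theta(m^{-23/4})$.

**Step 4.** Given $K\ge K_0$, take the smallest admissible $m$ with $N\ge2K$. Then $N=\Theta(K)$ and $m=\Theta(\log K)$. For either sign, (F2) and (D.3) give
$$\lambda_K(\pm L_n)\ge\lambda_{2K-1}(\pm L^0)-\frac{\|L_n-L^0\|_F}{\sqrt K}\ge\frac{c\,m^{-23/4}-Cm^{-6}}{\sqrt K}\ge\frac{(\log K)^{-6}}{\sqrt K}.$$
Thus $L_n$ has at least $2K$ singular values of at least this size. By the Eckart–Young theorem, its Frobenius distance from every matrix of rank at most $K$ is at least $(\log K)^{-6}$. ∎
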